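# Minimum-Load k-Facility Location with Unsplittable Demands on Caterpillars: A Quasi-PTAS and a Matching ETH Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In *minimum-load k-facility location* (MLkFL) we open $k$ facilities and assign the clients to them, minimizing the largest total connection cost at a facility. For unit demands, Ahmadian et al. gave a PTAS on lines and a quasi-PTAS on trees. They handle larger demands by splitting them between facilities. We ask what happens when each client has an arbitrary demand and must be served by a single facility.

We answer this for caterpillar metrics, which contain both lines and stars. For every fixed $\varepsilon>0$ we obtain a $(1+\varepsilon)$-approximation in time $n^{O(\log n)}$ times a polynomial in the input length. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor: for some absolute constant $\varepsilon_0>0$, there is no $(1+\varepsilon_0)$-approximation in time $n^{o(\log n)}$. So the problem has a quasi-PTAS but, under ETH, no PTAS. Both bounds also hold when the clients are points in the Euclidean plane and the facilities lie on a line.

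On general trees we achieve the same running time if the ratio between demands is polynomially bounded. Without such a bound, a $(1+\varepsilon_0)$-approximation is NP-hard already on trees of pathwidth two.

## 1 Introduction

Consider warehouses along a highway, with customers reached by access roads. Each warehouse pays for its own deliveries, and a delivery costs its weight times the distance travelled. We want to open $k$ warehouses so that the largest bill is as small as possible. With unit weights, this is the minimum-load $k$-facility location problem (MLkFL) of Ahmadian, Behsaz, Friggstad, Jorati, Salavatipour and Swamy [1].

Their paper gives a PTAS for lines and a quasi-PTAS (QPTAS) for trees. It observes that a client of large demand can be treated as many colocated unit clients, and it gives a constant-factor approximation for stars with divisible demands. In each case a client may be supplied from several places. If each customer must have a single supplier, these arguments no longer apply. We know of no guarantee better than $O(k)$ for that version, even on a line.

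Do the approximation schemes survive when demands cannot be split? We show that quasi-polynomial time is enough on the highway and that, under ETH, it is necessary.

**Our results.** A *caterpillar* is a path with leaves attached. Let $n$ be the number of clients and facilities, and let $\Delta$ be the ratio of the largest demand to the smallest. The table summarizes our results for unsplittable demands. Upper bounds are for fixed $\varepsilon$ and omit a factor polynomial in the input length. Lower bounds are for one absolute constant $\varepsilon_0>0$.

| Instances | Time for ratio $1+\varepsilon$ | Lower bound for ratio $1+\varepsilon_0$ |
|---|---|---|
| Caterpillars | $n^{O(\log n)}$ | no $n^{o(\log n)}$ time under ETH |
| Euclidean, facilities on a line | $n^{O(\log n)}$ | no $n^{o(\log n)}$ time under ETH |
| Trees, $\Delta\le n^{O(1)}$ | $n^{O(\log n)}$ | no $n^{o(\log n)}$ time under ETH |
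| Trees, any $\Delta$ | $n^{O(\log (n\Delta))}$ | NP-hard, even for pathwidth two |

The algorithms (Theorems 3.1 and 4.1) are deterministic and open at most $k$ facilities. The first two rows need no assumption on demands or distances, and they cover lines and stars.

The ETH bound (Theorem 5.1) holds even if all numbers are polynomially bounded integers and all facilities may be opened. Caterpillars are exactly the trees of pathwidth at most one, so the NP-hardness result (Theorem 5.2) applies at the very next value of the pathwidth. Our lower bounds use clients that lie off the line. We do not decide whether line metrics themselves admit a PTAS with unsplittable demands.

**Our techniques.** The PTAS of [1] uncrosses short client-facility connections and keeps count of the long ones. With unit demands, all long connections have comparable lengths. With general demands and a target load $B$, client $j$ can travel distance $B/D_j$, where $D_j$ is its demand. Expensive connections therefore occur at many length scales at once. The relevant space consists of pairs (position on the highway, scale), and it has the geometry of the hyperbolic plane.

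For the algorithm, facilities send out their capacity as a constant number of *goods*. The goods travel through a network of depots, and each client collects what it needs from one depot. We prove that a sufficiently accurate network of treewidth $O(\log n)$ exists, however many scales there are. Dynamic programming then routes the goods.

For the lower bound, we lay a grid with $\Theta(\log n)$ rows along the line, with one scale for each row. A row carries a number of $\Theta(\log n)$ bits, so the grid can check a formula on $\Theta(\log^2 n)$ variables. The difficulty is that all rows share the same line, and a client of one row is often closer to the facilities of another. We use a constant number of demand classes and an induction over classes and scales. This shows that every nearly optimal solution keeps each client in its intended place.

**Related work.** Bicriteria algorithms for unit-demand MLkFL appear in [2, 7, 8], and approximation algorithms parameterized by $k$ in [3]. For unsplittable demands, [1] notes a $(2+\varepsilon)$-approximation on stars when the clients and facilities coincide.

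Once the open facilities are fixed, MLkFL is a case of makespan minimization on unrelated machines, which has a 2-approximation [14, 17]. Among structured cases, rank-two processing times admit a QPTAS [4]. Rank three [6] and interval restrictions [15] admit no PTAS unless P = NP. Jansen, Maack and Solis-Oba [11] give approximation schemes for bounded treewidth and, in the restricted-assignment case, bounded rankwidth of the job-machine graph. In our algorithm the width is measured on an auxiliary network.

The closest precedent for our running times is due to Kisfaludi-Bak [12]. He proved logarithmic treewidth bounds for disk graphs of bounded density in the hyperbolic plane, and an ETH-tight $n^{\Theta(\log n)}$ bound for exact Independent Set in hyperbolic disk graphs. The geometric picture behind both of our bounds comes from his work. Our treewidth lemma must also allow edges that span logarithmically many scales.

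The sparsity condition in Section 5 is a variant of the *lanky* graphs of Le and Than [13]. Our depots are in the spirit of well-separated pair decompositions [5], and encoding roles in the digits of item sizes is classical [9]. As in [1], cheap clients are assigned fractionally and then rounded using [17].

## 2 Problem definition

We are given facilities $\mathcal F$, clients $\mathcal C$, a metric $d$, rational demands $D_j>0$, and an integer $k\ge1$. Several clients and facilities may share a location. A solution opens at most $k$ facilities and assigns each client $j$ to one open facility $f(j)$. The *load* of $f$ is $\sum_{j:f(j)=f}D_j\,d(f,j)$, and the cost of the solution is the maximum load. From now on, MLkFL means this problem.

We write $L^{opt}$ for the optimal cost, $n=|\mathcal F|+|\mathcal C|$, $\Delta=D_{\max}/D_{\min}$, and $|I|$ for the input length.

In a *tree metric*, clients and facilities sit at nodes of a given tree with rational edge lengths. In a *caterpillar metric*, this tree has a path, its *spine*, such that all other nodes are leaves adjacent to the spine. In a *line-constrained* instance, clients are rational points of a Euclidean space and facilities lie on the first coordinate axis. Euclidean distances will only be compared and rounded, which can be done using their squares.

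ETH [10] implies that 3-SAT on $m$ variables cannot be solved in time $2^{o(m)}$.

## 3 A QPTAS for caterpillar metrics

**Theorem 3.1** *For every $0<\varepsilon\le 1/2$, MLkFL on caterpillar metrics and on line-constrained instances has a $(1+\varepsilon)$-approximation algorithm with running time $(n/\varepsilon)^{O(\varepsilon^{-4}\log(n/\varepsilon))}\,|I|^{O(1)}$.*

We take $\varepsilon\le1/2$ to be a power of two and aim for ratio $1+10\varepsilon$. Rescaling $\varepsilon$ then gives the theorem.

It is easy to test whether $L^{opt}=0$. Otherwise, $L^{opt}$ lies between the largest term $D_jd(f(j),j)$ of an optimal solution and $n$ times that term. So we can list polynomially many rational guesses $B$, one of which satisfies $L^{opt}\le B\le(1+\varepsilon)L^{opt}$. For each guess we divide all demands by $B$, so that the target load is 1. Put $p(f,j)=D_j\,d(f,j)$.

**Definition 3.2** A *supply network* is an acyclic digraph on the facilities, the clients, and additional vertices called *depots*. Each arc goes from a facility or depot to a depot, or from a depot to a client. For a depot $u$, the set $F(u)$ of facilities that can reach $u$ must be nonempty. For an arc $(u,j)$ into a client, let
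$$p(u,j)=\max_{f\in F(u)}p(f,j).$$
The network is *accurate* if for every pair with $p(f,j)\le1$ there is an arc $(u,j)$ with
$$f\in F(u)\qquad\text{and}\qquad p(u,j)\le(1+\varepsilon)\,p(f,j)+\varepsilon/n .$$

The treewidth of a network is that of its underlying undirected graph.

**Theorem 3.3** *For caterpillar metrics and line-constrained instances, an accurate network of treewidth $O(\varepsilon^{-2}\log(n/\varepsilon))$ can be built in time polynomial in $|I|$ and $1/\varepsilon$.*

**Theorem 3.4** *Given an accurate network $H$ of treewidth $w$, we can find a solution of cost at most $1+6\varepsilon$, or correctly report that $L^{opt}>1$, in time $(n/\varepsilon)^{O(w/\varepsilon^2)}(|H|+|I|)^{O(1)}$.*

**Proof of Theorem 3.1 :** Apply Theorems 3.3 and 3.4 for every guess and return the best solution found. Its cost is at most $(1+6\varepsilon)(1+\varepsilon)L^{opt}\le(1+10\varepsilon)L^{opt}$. ■

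### 3.1 A network of logarithmic treewidth

Let $\eta=\varepsilon/8$. A *scale* is a power of two in $(1/(nD_{\max}),\,2/D_{\min}]$. There are $O(\log(n\Delta))$ scales. Scale $s$ is *relevant* to client $j$ if $1/n<D_js\le2$.

For a pair with $p(f,j)\le 1$, let $s(f,j)$ be the least power of two strictly greater than $\max\{d(f,j),\,1/(nD_j)\}$. Since $D_j\,s(f,j)\le2\max\{p(f,j),1/n\}$, we have the following.

**Observation 3.5** *If $p(f,j)\le1$, then $s=s(f,j)$ is a scale relevant to $j$, and $D_j\cdot3\eta s\le\varepsilon\,p(f,j)+\varepsilon/n$.*

The next lemma is the reason that the number of scales does not appear in the exponent.

**Lemma 3.6** *Let $K\ge2$. Let $V$ be a finite set in which each $v$ has a position $x(v)\in\mathbb R$ and a scale $s(v)$ that is a power of two. Suppose there are at most $n$ distinct positions, and that for every $s$, each closed interval of length $s$ contains the positions of at most $\beta$ elements of scale $s$. Define*
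$$N(u)=\{v\in V:\ s(u)/K\le s(v)\le s(u),\ \ |x(u)-x(v)|\le4s(u)\}.$$
*Then the graph joining each $u$ to the other members of $N(u)$ has treewidth $O(\beta\log(nK))$.*

**Proof :** Say that $R\subseteq V$ *splits* $u$ if $N(u)$ meets both $R$ and $V\setminus R$. We partition $V$ recursively into at most two parts at a time, down to singletons, so that each set in the recursion splits few elements.

For a set $P$ of consecutive positions and a power of two $t$, let
$$R(P,t)=\{v: x(v)\in P,\ s(v)\le t\}.$$
We maintain two invariants: $P$ has diameter at most $t$, and every other position is at distance at least $t/(2n)$ from $P$. Start with all positions and a sufficiently large $t$.

- If $P$ has diameter at most $t/2$, divide $R(P,t)$ into $R(P,t/2)$ and its *top layer*, the elements of scale exactly $t$. Partition the top layer down to singletons arbitrarily.
- Otherwise, cut $P$ at its largest gap into $P_1$ and $P_2$, and continue with $R(P_1,t)$ and $R(P_2,t)$. This gap exceeds $t/(2n)$.

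Both steps preserve the invariants. We discard empty sets and stop at singletons, so the process terminates.

Let $R$ be $R(P,t)$ or a subset of its top layer, and suppose that $R$ splits $u$. Choose $v\in N(u)\cap R$ and $v'\in N(u)\setminus R$. Then $s(u)\le Ks(v)\le Kt$.

If $s(u)\ge t$, then $x(u)$ is within $4s(u)+t\le5s(u)$ of an end of $P$. If $s(u)<t$, then $v$ is not in the top layer, so $R=R(P,t)$. As $s(v')<t$, we must have $x(v')\notin P$. Thus an end of $P$ lies between $x(v)$ and $x(v')$, and so within $4s(u)$ of $x(u)$. Moreover, $t/(2n)\le|x(v)-x(v')|\le8s(u)$.

In both cases $t/(16n)\le s(u)\le Kt$, and $x(u)$ is within $5s(u)$ of one of the two ends of $P$. This leaves $O(\log(nK))$ possible scales, each with at most $20\beta$ elements. So $R$ splits $O(\beta\log(nK))$ elements.

Now use the recursion tree as a decomposition tree. Put $u$ in the bags of the minimal subtree containing the leaves $\{v\}$, $v\in N(u)$. For $v\in N(u)$, both $u$ and $v$ lie in the bag of leaf $\{v\}$, so this is a tree decomposition. The subtree of $u$ contains the edge above a set $R$ exactly when $R$ splits $u$. Each node has at most three incident edges, and a subtree without edges is the leaf $\{u\}$ itself. Hence every bag has size $O(\beta\log(nK))$. ■

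**Proof of Theorem 3.3 :** Give each location $v$ coordinates $(x_v,h_v)$, where $x_v$ is the position of the nearest point of the spine or axis, and $h_v$ is the distance to that point. In a caterpillar, distinct nodes $v,v'$ are at distance $h_v+|x_v-x_{v'}|+h_{v'}$. In a line-constrained instance, all facilities have $h=0$.

In both settings, if $f$ and $j$ have different locations, then for every facility $f'$,
$$d(f,j)\ge\max\{h_f,h_j,|x_f-x_j|\},\qquad d(f',j)\le d(f,j)+|x_f-x_{f'}|+|h_f-h_{f'}|. \tag{1}$$
If they share a location $v$, the second inequality holds with $2h_v$ in place of $d(f,j)$.

*The network.* For each scale $s$, tile the strip $0\le h<s$ by the half-open squares of the grid of side $\eta s$. Every square containing a facility is a depot of scale $s$. There is also a depot $u_v$ for each location $v$ that holds a facility. The arcs are as follows.

- Each facility at $v$ has an arc to $u_v$.
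- The depot $u_v$ has an arc to the square containing $v$ at the smallest scale exceeding $h_v$, if there is such a scale.
- Each square of scale $s$ has an arc to the square of scale $2s$ containing it, if $2s$ is a scale.
- A square of scale $s$ has an arc to client $j$ if $s$ is relevant to $j$, $s>h_j$, and the square contains a facility $f$ with $|x_f-x_j|\le s$.
- The depot $u_v$ has an arc to each client $j$ at $v$ with $D_jh_v>\eta/n$.

For a square $Q$, the set $F(Q)$ consists of exactly the facilities in $Q$. The network has polynomial size.

*Accuracy.* Let $p(f,j)\le1$ and $s=s(f,j)$. If $f$ and $j$ have different locations, then by (1), $f$ lies in a square $Q$ of scale $s$ that has an arc to $j$. Every $f'\in F(Q)$ satisfies $d(f',j)\le d(f,j)+2\eta s$, and Observation 3.5 applies.

Suppose they share a location $v$. If $D_jh_v>\eta/n$, use the arc $(u_v,j)$, for which $p(u_v,j)=0$. Otherwise $h_v<s$, so the square $Q$ of scale $s$ containing $v$ has an arc to $j$. Since $D_js\le2/n$, we get $p(Q,j)\le D_j(2h_v+2\eta s)\le6\eta/n\le\varepsilon/n$.

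*Treewidth.* Let the position of a square be the $x$-coordinate of one of its facilities. Apply Lemma 3.6 to the squares, with $K=2n/\eta$ and $\beta=2/\eta^2$. The resulting graph $G$ has treewidth $O(\varepsilon^{-2}\log(n/\varepsilon))$ and contains all arcs between squares.

Deleting the squares from the network leaves components of two kinds: single clients, and stars centered at depots $u_v$. All facilities and clients of a component share one location $v$. We claim that the squares adjacent to a component form a clique in $G$.

Each such square $Q$ has its position within $2s(Q)$ of $x_v$. It therefore suffices to show that their scales differ by a factor of at most $K$. For a single client, this holds because all these scales are relevant to it. For a star, all these scales exceed $h_v$, and the square adjacent to $u_v$ has the smallest one. Every other such square is adjacent to a client $j$ of the star, so its scale is at most $2/D_j<Kh_v$. This proves the claim.

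Every clique lies in some bag of a tree decomposition of $G$. To that bag, attach a decomposition of the component of width at most one, with the clique added to each of its bags. Doing this for all components increases the width by at most two. ■

### 3.2 Finding a solution in the network

We use two known results. First, a graph of treewidth $w$ has a tree decomposition of width $O(w)$ that can be found in time $2^{O(w)}$ times a polynomial [16]. The second is the following rounding theorem.

**Theorem 3.7 (Shmoys and Tardos [17])** *Suppose jobs of size at most $\varepsilon$ are assigned fractionally to machines. In polynomial time, each job can be assigned to one machine that holds a positive fraction of it, so that the load of each machine grows by at most $\varepsilon$.*

**Proof of Theorem 3.4 :** Delete the arcs with $p(u,j)>2$. This preserves accuracy. Call a remaining arc $(u,j)$ *large* if $p(u,j)>\varepsilon$, and *small* otherwise. Obtain $q(u,j)$ by rounding $p(u,j)$ up to a multiple of $\varepsilon^2$ for a large arc, and to a positive multiple of $\varepsilon/n$ for a small arc. Then
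$$p(u,j)\le q(u,j)\le(1+\varepsilon)\,p(u,j)+\varepsilon/n,$$
and $q(u,j)\le\varepsilon$ for small arcs.

Introduce one *good* for each multiple of $\varepsilon^2$ in $(\varepsilon,2]$, with that multiple as its size. Add one more good, *dust*, of size $\varepsilon/n$. Write $|g|$ for the size of good $g$. A large arc requests one unit of the good of size $q(u,j)$. A small arc requests $q(u,j)n/\varepsilon\le n$ units of dust. Let $m^g_{uj}$ be the number of units of $g$ that $(u,j)$ requests.

Consider the following integer program. It has binary variables $y_f$ and $x_{uj}$, and a nonnegative integer $\varphi^g_a$ for each good $g$ and each arc $a$ entering a depot.
$$\begin{aligned}
&\textstyle\sum_f y_f\le k,\\
&\textstyle\sum_u x_{uj}=1 &&\text{for each client } j,\\
&\textstyle\sum_{a\text{ into }u}\varphi^g_a-\sum_{a\text{ out of }u}\varphi^g_a-\sum_j m^g_{uj}x_{uj}=0&&\text{for each depot } u\text{ and good } g,\\
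&\textstyle\sum_g|g|\sum_{a\text{ out of }f}\varphi^g_a-(1+5\varepsilon)y_f\le0&&\text{for each facility } f.
\end{aligned}$$
Multiplying the last constraints by $n/\varepsilon^2$ makes all coefficients integers.

*If $L^{opt}\le1$, the program is feasible.* Take an optimal solution. For each client $j$, choose the arc $(u,j)$ that accuracy provides for the pair $(f(j),j)$. Send the requested units along a path from $f(j)$ to $u$. The total size leaving a facility is at most
$$(1+\varepsilon)^2+n\cdot(2+\varepsilon)\varepsilon/n\le1+5\varepsilon .$$
At most $n^2$ units are sent in all. Hence, in each constraint, the absolute values of the terms on the left sum to at most $W=7n^2/\varepsilon^2$.

*A feasible solution gives cost at most $1+6\varepsilon$.* Open the facilities with $y_f=1$. Decompose the flow of each good into unit paths. Every path starts at an open facility, since all sizes are positive. If $j$ uses the arc $(u,j)$, then each of its units comes from some $f\in F(u)$, and so $p(f,j)\le q(u,j)$.

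Treat $j$ as a job of size $q(u,j)$. If its arc is large, assign it to the source of its single unit. If its arc is small, assign an equal fraction of it to the source of each of its units. The load of a facility is then the total size it sends, which is at most $1+5\varepsilon$. Theorem 3.7, applied to the clients on small arcs, adds at most $\varepsilon$.

*Solving the program.* Take a rooted binary tree decomposition of $H$ of width $O(w)$. Replace each vertex in a bag by its $O(\varepsilon^{-2})$ constraints, and add the constraint $\sum_f y_f\le k$ to every bag. Each variable occurs in exactly two constraints, and some bag contains both. Assign the variable to one such bag.

For each bag, we compute a table of vectors of partial left-hand sides, with one coordinate for each constraint in the bag. A vector is recorded if it is produced by values of the variables assigned in the subtree, with every constraint that appears only below the bag satisfied. We obtain the table by adding vectors from the children's tables, and then adding the bag's own variables one at a time. A constraint is checked at the highest bag containing it.

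By the bound above, we may restrict variables and partial sums to absolute value at most $W$. Each table then has $(2W+1)^{O(w/\varepsilon^2)}$ entries. The procedure finds a feasible solution whenever $L^{opt}\le1$, within the stated time. ■

## 4 Tree metrics

On a general tree, we can build a network whose treewidth is proportional to the number of scales.

**Theorem 4.1** *For every $0<\varepsilon\le1/2$, MLkFL on tree metrics has a $(1+\varepsilon)$-approximation algorithm with running time $(n/\varepsilon)^{O(\varepsilon^{-4}\log(n\Delta))}\,|I|^{O(1)}$.*

**Proof :** Guess $B$ and define scales as in Section 3. By Theorem 3.4, it suffices to build an accurate network of treewidth $O(\varepsilon^{-2}\log(n\Delta))$.

Contract edges of length zero, root the tree, and view its edges as segments. Every point counts as being both above and below itself. An *$s$-point* is a point whose distance from the root is a multiple of $\eta s$. For each scale $s$, $s$-point $z$, and integer $0\le a\le1/\eta$, create a depot $(s,z,a)$ if the set
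$$A(s,z,a)=\{f\text{ below }z:\ a\eta s\le d(z,f)<(a+1)\eta s\}$$
is nonempty. A facility belongs to at most $1/\eta+1$ sets of each scale, so there are polynomially many depots.

Call a depot *basic* if $a=0$. The basic sets of scale $s$ partition the facilities according to the lowest $s$-point above them. Every set of scale $s$, and every basic set of scale $2s$, is a union of basic sets of scale $s$. Add the following arcs.

- Each facility has an arc to its basic depot at the smallest scale.
- Each basic depot of scale $s$ has arcs to the non-basic depots of scale $s$ whose sets contain its own. It also has an arc to the basic depot of scale $2s$ whose set contains its own, if $2s$ is a scale.
- Depot $(s,z,a)$ has an arc to client $j$ if $s$ is relevant to $j$, $j$ is below $z$, and $d(z,j)\le2s$.

The facilities that reach $(s,z,a)$ are exactly those in $A(s,z,a)$.

To check accuracy, let $p(f,j)\le1$ and $s=s(f,j)$. Let $z$ be the lowest $s$-point above the lowest common ancestor of $f$ and $j$. Both $d(z,f)$ and $d(z,j)$ are less than $s+\eta s$. So $f$ lies in some $A(s,z,a)$, and this depot has an arc to $j$. Every $f'$ in the same set satisfies
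$$d(f',j)\le d(z,f)+\eta s+d(z,j)\le d(f,j)+3\eta s,$$
and Observation 3.5 applies.

For the decomposition, subdivide the tree at the points $z$ of all depots. The bag at a point $x$ contains the depots $(s,z,a)$ such that $x$ is below $z$ and $d(z,x)\le2s$. Each depot occupies a connected set of bags, and each bag has $O(\eta^{-2})$ depots of each scale. Both ends of an arc leaving $(s,z,0)$ for another depot lie in the bag at $z$. Finally, for each facility or client, attach a copy of the bag at its location with that vertex added. This covers the remaining arcs. ■

## 5 Hardness results

**Theorem 5.1** *There is an absolute constant $\varepsilon_0>0$ such that, under ETH, MLkFL on caterpillar metrics has no $(1+\varepsilon_0)$-approximation algorithm running in time $n^{o(\log n)}$. This holds even if $k=|\mathcal F|$, all facilities lie on the spine, and all lengths and demands are integers bounded by a polynomial in $n$. It also holds for line-constrained instances in the plane with $k=|\mathcal F|$ and polynomially bounded integer coordinates and demands.*

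**Theorem 5.2** *For the same $\varepsilon_0$, it is NP-hard to approximate MLkFL within $1+\varepsilon_0$ on trees of pathwidth at most two, with lengths and demands given in binary. This holds even if $k=|\mathcal F|$.*

Both theorems follow from one reduction, which starts from a system of linear inequalities laid out on a tree.

### 5.1 From local inequalities to loads

Fix $c=52$. Let $S$ be a tree whose edges are viewed as segments. Let $G$ be a graph without isolated vertices, whose vertices are points of $S$ at pairwise distance at least 1. The *length* $\ell(e)$ of an edge of $G$ is the distance between its ends, and its *midpoint* is the midpoint of the path between them in $S$.

Call $G$ *sparse* if, for every edge $e$, at most $c$ edges of length at least $\ell(e)$ have an end within distance $3\ell(e)$ of the midpoint of $e$. This count includes $e$.

A *local system* on $G$ has at most $c$ integer variables at each vertex, each with a range $0\le y\le U_y$, where $U_y\ge1$. It has at most $c$ linear inequalities on each edge. Each inequality involves only variables at the ends of its edge, and has coefficients in $\{-1,0,1\}$ and an integer right-hand side.

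**Lemma 5.3** *There is an absolute constant $B$ with the following property. Given a local system on a sparse graph, we can construct an MLkFL instance with $k=|\mathcal F|$ and $n=\Theta(\sum_yU_y)$, in time polynomial in $n$ and the size of the system. Its optimum is at most $B$ if the system is satisfiable, and at least $B+1$ otherwise. The facilities lie at vertices of $G$, and the clients lie on leaves attached to $S$. If $S$ is a line, the clients may instead be placed in the Euclidean plane.*

**Proof :** Let $M=3c^2$ and $B=10^{M+1}M$.

*Constraints.* Each variable $y$ has two *literals*, $y$ and $\bar y=U_y-y$, and we set $U_{\bar y}=U_y$. Rewrite each inequality $i$ as $\sum_{\lambda\in\Lambda_i}\lambda\ge b_i$, where $\Lambda_i$ is a set of literals. Call these constraints *ordinary*.

For each variable $y$, add a *switch* constraint with $\Lambda_i=\{y,\bar y\}$ and $b_i=U_y$, and put it on any edge at the vertex of $y$. Each edge now has at most $3c$ constraints. Write $e_i$ for the edge of constraint $i$, and let $n_i=\sum_{\lambda\in\Lambda_i}U_\lambda$. We may assume $0\le b_i\le n_i$, since a negative $b_i$ can be replaced by 0, and $b_i>n_i$ makes the system trivially unsatisfiable.

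*Colors.* Order the constraints by nondecreasing edge length. Say that $i$ *conflicts* with a later constraint $i'$ if an end of $e_{i'}$ is within $3\ell(e_i)$ of the midpoint of $e_i$. By sparsity, each constraint conflicts with fewer than $M$ later ones. Coloring greedily from last to first gives each constraint a color $a(i)\in\{1,\dots,M\}$, with conflicting constraints colored differently.

Two constraints sharing a literal conflict, because their edges share a vertex. So each literal is in at most one constraint of each color. Let $\sigma_a=10^aM$.

*The instance.* For each literal $\lambda$ at a vertex $v$, place $U_\lambda$ facilities at $v$. Attach a leaf to $v$ by an edge of length $1/4$. On it, place $U_\lambda$ clients, called *$\lambda$-tokens*, each of demand $4\tau_\lambda$, where
$$\tau_\lambda=B-M-\sum_{i:\lambda\in\Lambda_i}\sigma_{a(i)}>0.8B .$$

For each constraint $i$, write $\ell=\ell(e_i)$ and $\sigma=\sigma_{a(i)}$. Attach a leaf to the midpoint of $e_i$ by an edge of length $2\ell$. It is at distance $r=5\ell/2$ from both ends of $e_i$. Place $n_i$ clients on it. Of these, $b_i$ are *heavy* and have demand $(\sigma+\omega_i)/r$. The rest are *light* and have demand $\sigma/r$. The *excess* $\omega_i$ is 1 for an ordinary constraint and $M$ for a switch.

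The cost of serving a client of constraint $i$ has three properties.

- (a) At either end of $e_i$, it is exactly $\sigma$ for a light client and $\sigma+\omega_i$ for a heavy one.
- (b) At every facility, it is at least $0.8\sigma$.
- (c) At a facility farther than $3\ell$ from the midpoint of $e_i$, it is at least $2\sigma$.

A $\lambda$-token costs $\tau_\lambda$ at its own vertex and more than $4\tau_\lambda$ at any other.

In the Euclidean version, put the tokens at height $1/4$ above their vertex. Put the clients of constraint $i$ at height $2\ell/3$ above the midpoint of $e_i$, and use $r=5\ell/6$. The same cost properties hold, and they are all we use below.

*A satisfying assignment gives cost at most $B$.* Give each facility one token from its own vertex, and call it a *$\lambda$-facility* if it receives a $\lambda$-token. For each literal $\lambda$, mark as *active* a number of $\lambda$-facilities equal to the value of $\lambda$.

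For each constraint $i$, exactly $n_i$ facilities have their literal in $\Lambda_i$. Give each of them one client of $i$. For a switch, exactly $b_i$ of these facilities are inactive, and they receive the heavy clients. For an ordinary constraint, at least $b_i$ are active, and we give heavy clients only to active facilities.

The load of a facility is $B-M$ plus the total excess of its heavy clients. This total is $M$ for an inactive facility and less than $M$ for an active one.

*A solution of cost less than $B+1$ gives a satisfying assignment.* Every token is served at its own vertex, and no facility serves two tokens. Each vertex has as many tokens as facilities, so every facility serves exactly one. Define $\lambda$-facilities as before. Say that a $\lambda$-facility has a *slot* for each constraint containing $\lambda$.

We claim that every facility serves exactly one client of each constraint for which it has a slot, and no other client besides its token. We prove this color by color, from $a=M$ down to $a=1$.

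Suppose the claim holds for all colors above $a$. By (a), the clients of those colors use at least the amounts set aside for them in $\tau_\lambda$. Also,
$$1+M+\sum_{a'<a}\sigma_{a'}<0.4\,\sigma_a .$$
Hence the remaining room at a facility is less than $1.4\sigma_a$ if it has a slot of color $a$, and less than $0.4\sigma_a$ otherwise. By (b), a client of color $a$ must go to a facility with a slot of color $a$, and no facility takes two such clients.

Now consider the constraints of color $a$ in their fixed order. Let $i$ be the current one, and suppose the slots of all earlier ones are filled by their own clients. Then the clients of $i$ cannot use those slots. A facility with a slot for a later constraint $i'$ of color $a$ lies at an end of $e_{i'}$. Since $i$ and $i'$ do not conflict, (c) shows that a client of $i$ would cost at least $2\sigma_a$ there, which does not fit. Thus the $n_i$ clients of $i$ go to the $n_i$ slots of $i$, one to each. This proves the claim.

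By (a), every load is now an integer, so it is at most $B$. The total excess at each facility is therefore at most $M$. Call a facility *active* if its switch client is light. An inactive facility already has excess $M$, so it serves no other heavy client.

For each variable $y$, exactly $U_y$ of the $2U_y$ facilities of $y$ and $\bar y$ are active. Set $y$ to the number of active $y$-facilities. Then $\bar y$ is the number of active $\bar y$-facilities. The $b_i$ heavy clients of an ordinary constraint $i$ are served by distinct active facilities with literals in $\Lambda_i$. Hence $\sum_{\lambda\in\Lambda_i}\lambda\ge b_i$, as required. ■

Set $\varepsilon_0=1/(4B)$. A $(1+\varepsilon_0)$-approximation distinguishes the two cases of Lemma 5.3. This constant is extremely small, and we have not tried to optimize it. In what follows, an equation stands for two inequalities.

### 5.2 Caterpillars

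**Proof of Theorem 5.1 :** Take a 3-SAT formula with $\mu$ clauses. After padding, it has $m=\kappa^2$ variables $v_{i,r}$, $0\le i,r<\kappa$, where $\kappa\ge2$. We may assume that $\mu=O(m^3)$ and that no variable occurs twice in a clause.

*The graph.* Let $S$ be a line. For $0\le i<\kappa$ and $0\le t<\kappa\mu$, define the *grid point*
$$g(i,t)=t\,2^\kappa+2^i .$$
*Row $i$* is the path through all odd multiples of $2^i$ from $g(i,0)$ to $g(i,\kappa\mu-1)$, in increasing order. The rows are vertex-disjoint. Also join $g(i,t)$ to $g(i+1,t)$ whenever both exist. The resulting graph $G$ is a subdivided grid with $\kappa$ rows and $\kappa\mu$ columns, and it has maximum degree at most four.

Each edge has a length $\ell$ that is a power of two, and both of its ends are multiples of $\ell/2$. So the ends of all edges of length at least $\ell$ are multiples of $\ell/2$. An interval of length $6\ell$ contains at most 13 such points, which meet at most 52 edges. Hence $G$ is sparse.

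*The system.* Every vertex has five variables:
$$Y,R,R'\in\{0,\dots,2^\kappa-1\},\qquad X\in\{0,1\},\qquad Z\in\{0,1,2,3\}.$$
A superscript minus denotes the corresponding variable at the preceding vertex of the same row. At a vertex that is not a grid point, require all five variables to equal their predecessors.

Divide the columns into $\mu$ blocks of $\kappa$ consecutive columns, one block for each clause. At a grid point in column $r$ of its block, where $0\le r<\kappa$, impose
$$\begin{aligned}
&Y=Y^- &&\text{unless the point is first in its row},\\
&R=X &&\text{if } r=0,\\
&R=R^-+(R')^-+X &&\text{if } r>0,\\
&R'=R,\\
&R=Y &&\text{if } r=\kappa-1 .
\end{aligned}$$
These equations say that $Y$ is constant along each row, and that in every block the $\kappa$ bits $X$ of the row are the binary digits of $Y$. So the bit in row $i$ and column $r$ of a block is the same in all blocks. We take it as the value of $v_{i,r}$. Every truth assignment arises in this way.

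To check a clause, traverse the grid points of its block column by column from left to right, reversing the vertical direction in each new column. At each point, require $Z$ to equal its value at the previous point plus a contribution. The previous value is taken as 0 at the start. The contribution is $X$ if $v_{i,r}$ occurs positively in the clause, $1-X$ if it occurs negatively, and 0 otherwise. The previous value is always available at a neighbor in $G$, either vertically or as $Z^-$. At the last point require $Z\ge1$.

Each condition involves one vertex and at most one of its neighbors. Each vertex contributes at most six conditions, so each edge receives at most 24 inequalities. This is therefore a local system, and it is satisfiable exactly when the formula is.

*Size.* The graph has at most $\kappa\mu2^\kappa$ vertices, so Lemma 5.3 gives an instance with $2^\kappa\le n\le2^{O(\kappa)}$. It is a caterpillar with all facilities on the spine, or a line-constrained instance in the plane. Multiplying all lengths or coordinates by 12 and all demands by $5\cdot2^\kappa$ makes them integers bounded by a polynomial in $n$, and preserves the gap.

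A $(1+\varepsilon_0)$-approximation in time $n^{o(\log n)}$ would decide the formula in time $2^{o(\kappa^2)}=2^{o(m)}$. This contradicts ETH. ■

### 5.3 Trees of pathwidth two

**Proof of Theorem 5.2 :** Take a 3-SAT formula with clauses numbered $0,\dots,\mu-1$, each on three distinct variables. Let $S$ consist of a center with one path, or *leg*, for each variable. On every leg, put vertices of $G$ at the distances
$$(16+a)2^i\qquad(0\le a<16,\ 0\le i<\mu)$$
from the center, and join consecutive vertices by *leg edges*. For clause $i$, take the vertices at distance $16\cdot2^i$ on the legs of its three variables. Join them into a path by two *clause edges*. The maximum degree is at most four.

We check sparsity. A leg edge of length $\ell$ has its midpoint at distance more than $16\ell$ from the center. The points within $3\ell$ of this midpoint lie on the same leg, in a region where vertices are at least $\ell/2$ apart. They include at most 13 vertices, which meet at most 52 edges.

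An edge of clause $i$ has length $32\cdot2^i$, and its midpoint is the center. The leg edges with an end within $96\cdot2^i$ of the center have length at most $4\cdot2^i$, so they are not counted. The only edges counted are those of clauses $i$, $i+1$ and $i+2$, and there are at most six. So $G$ is sparse.

Give each vertex a binary variable, and require equality along every leg edge. For each clause, give the middle vertex of its path a second binary variable. Use the first clause edge to make this a copy of the variable at the first vertex. On the second clause edge, require that the three literals of the clause sum to at least 1. This local system is satisfiable exactly when the formula is.

All ranges are binary and all lengths have $O(\mu)$ bits, so Lemma 5.3 runs in polynomial time. Deleting the center from the resulting tree leaves a forest of caterpillars. Hence the tree has pathwidth at most two. ■

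**Remark 5.4** The hardness results for caterpillars and for trees of pathwidth two also hold when $\mathcal F=\mathcal C$, the setting of [2, 7], if we drop the restrictions that $k=|\mathcal F|$ and that facilities lie on the spine. In the instance of Lemma 5.3, let $\delta=1/(2\lceil\sum_jD_j\rceil)$. Move each facility to its own leaf at distance $\delta$, and make it a client of demand $2B/\delta$. Allow facilities at all clients, and keep $k$ unchanged. Any solution of cost below $2B$ must open exactly the original facilities. No load decreases, and each increases by at most $1/2$. The gap of $B+1/2$ versus $B+1$ still exceeds $1+\varepsilon_0$.

## 6 Conclusion

With unsplittable demands, approximating MLkFL within a sufficiently small fixed error takes time $n^{\Theta(\log n)}$ under ETH, up to factors polynomial in the input length. This holds for caterpillars, for Euclidean instances with facilities on a line, and for trees with polynomially bounded demand ratio. On trees with arbitrary demands, the same task is NP-hard.

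The main case left open is the line itself, where Theorem 3.1 gives a QPTAS. Our reduction does not apply there. Property (b) in Lemma 5.3 needs each constraint client to stay away from all facilities, including those of shorter edges passing beneath it. It would also be interesting to determine the best ratio achievable in polynomial time on caterpillars.
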